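# The exact minimax risk of learning from time-dependent streaming data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best accuracy that can be guaranteed when a quasi-strongly convex objective is learned from dependent and biased gradients, under the assumptions of Godichon-Baggioni, Werge and Wintenberger. For arbitrary batch sizes and at every finite time, the dimension-free minimax mean squared error over first-order methods is given exactly by a scalar recursion. Stochastic gradient descent attains it with explicit learning rates. We also improve their bound for the Polyak-Ruppert average by polynomial factors, and identify the quantity that replaces the Cramér-Rao bound under dependence. This gives the exact batch growth needed to attain the classical bound.

*Keywords:* stochastic optimization, streaming, time-dependent data, biased gradients, minimax risk, Polyak-Ruppert averaging

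## 1. Introduction

A model trained on a data stream is updated each time a batch arrives, usually by a stochastic gradient step (Robbins and Monro, 1951). If the observations are serially dependent, the next gradient is correlated with the current estimate. Conditionally on the past it is biased, and a smaller learning rate need not remove the bias.

Godichon-Baggioni, Werge and Wintenberger (2022), hereafter GWW, describe this situation by three moment conditions on the batch gradients. Their Theorem 1 bounds the error of the last iterate by a transient term, a bias term and a noise term. Their Theorem 2 treats the Polyak-Ruppert average. Both are upper bounds for particular algorithms. They leave open how much of the error is forced by the dependence, and whether another method could do better. We answer these questions.

**Contributions.** Theorem 1 replaces the first bound of GWW by the exact minimax risk under their assumptions. The upper and lower bounds agree at every time, with no constant factor between them. We deduce a necessary and sufficient condition for consistency with arbitrary batch sizes, and the sharp level of dependence that constant batches can tolerate.

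Theorem 2 improves their bound for the averaged estimate. Theorem 3 gives a corresponding lower bound for all estimators, in each fixed dimension and for each Hessian and positive definite noise covariance. Suppose the batch sizes $n_t$ grow like $t^\rho$, the conditional bias is of order $n_t^{-\nu}$, and the noise is of order $n_t^{-1/2}$. Then the Cramér-Rao bound can be guaranteed if and only if $\rho(2\nu-1)>1$. The bound of GWW reaches it only when $\rho(2\nu-1)>2$.

**Organization.** Section 2 states the model. Section 3 gives the results, first without and then with averaging, and relates each to earlier work. Section 4 contains examples and Section 5 the conclusions. The proofs are in Section 6.

## 2. Problem Formulation

We minimize a differentiable function $L$ over a closed convex set $\Theta\subseteq\mathbb R^d$. At time $t$ a batch of $n_t$ differentiable random losses arrives, with mean $l_t$. Let $(\mathcal F_t)$ be a filtration such that $\theta_0\in\Theta$ is $\mathcal F_0$-measurable and $l_t$ is $\mathcal F_t$-measurable. The Stochastic Streaming Gradient (SSG) estimate is

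$$\theta_t=\mathcal P_\Theta\big(\theta_{t-1}-\gamma_t\nabla l_t(\theta_{t-1})\big),\tag{1}$$

where $\mathcal P_\Theta$ is the Euclidean projection and $\gamma_t\ge0$ is deterministic. The unprojected recursion is the case $\Theta=\mathbb R^d$.

We compare SSG with all *first-order methods*. At time $t$, such a method chooses a point $\vartheta_t\in\Theta$ and receives $\nabla l_t(\vartheta_t)$. Its queries and its output are arbitrary measurable functions of $\theta_0$, the answers received so far and an independent random seed. This covers momentum, adaptive learning rates and averaging.

### 2.1. Quasi-strongly Convex Objectives

The minimizer $\theta^*\in\Theta$ satisfies $\nabla L(\theta^*)=0$ and, for some $\mu>0$,

$$\langle\nabla L(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2,\qquad\theta\in\Theta.\tag{2}$$

This is the consequence of $\mu$-quasi-strong convexity that GWW use. Our lower bounds have quadratic objectives, so they also hold if strong convexity is required. We write $\|X\|_p=\mathbb E[\|X\|^p]^{1/p}$ and $\delta_t=\|\theta_t-\theta^*\|_2^2$.

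### 2.2. Gradient Assumptions: Dependence, Bias, Smoothness and Noise

The following conditions are those of GWW. They are required for all $t\geq1$ and all $\mathcal F_{t-1}$-measurable, $\Theta$-valued $\theta,\theta'$ in $L^p$.

**Assumption 1-p** (dependence and bias). $\|\mathbb E[\nabla l_t(\theta)|\mathcal F_{t-1}]-\nabla L(\theta)\|_p^p\le\nu_t^p\,(D_\nu^p\|\theta-\theta^*\|_p^p+B_\nu^p)$.

**Assumption 2-p** (expected smoothness). $\|\nabla l_t(\theta)-\nabla l_t(\theta')\|_p\le\kappa_t\|\theta-\theta'\|_p$.

**Assumption 3-p** (gradient noise). $\|\nabla l_t(\theta^*)\|_p\le\sigma_t$.

Here $D_\nu,B_\nu,\nu_t\ge0$ and $\sigma_t>0$. We take $\kappa_t>\mu$. This is a mild normalization: $\kappa_t$ can be enlarged, and (2) forces $\kappa_t\ge\mu$ when $\mathbb E\nabla l_t=\nabla L$. The assumptions themselves require neither this identity nor convexity of $l_t$. We call $b_t=B_\nu\nu_t$ the *bias level*.

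## 3. Convergence Analysis

**Function forms.** Theorem 1 allows arbitrary sequences $(\nu_t)$, $(\kappa_t)$ and $(\sigma_t)$. For explicit rates we take $(\kappa_t)$ bounded and

$$n_t=C_\rho t^\rho,\qquad\nu_t=n_t^{-\nu},\qquad\sigma_t=C_\sigma n_t^{-\sigma},\tag{3}$$

with $C_\rho\ge1$, $\rho\ge0$, $\nu>0$ and $\sigma\in[0,1/2]$. Unlike GWW, we allow $\rho\ge1$. Rounding the actual batch sizes upwards preserves the assumptions. Put

$$N_t=\sum_{i\le t}n_i,\qquad S_t=\sum_{i\le t}n_i^{2\sigma},\qquad q=1+2\rho\sigma.$$

Then $S_t\sim tn_t^{2\sigma}/q$, and $S_t=N_t$ if $\sigma=1/2$. For $\rho>0$ we call the stream

- *noise-dominated* if $B_\nu=0$ or $2\rho\nu>q$;
- *critical* if $B_\nu>0$ and $2\rho\nu=q$;
- *bias-dominated* if $B_\nu>0$ and $2\rho\nu<q$.

In these three regimes $b_t^2S_t$ tends to $0$, to a finite limit $\bar b^2>0$, and to $\infty$, respectively.

### 3.1. Stochastic Streaming Gradients

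For $r\ge0$ define

$$m_t(r)=\mu r-\nu_t\sqrt{D_\nu^2r^2+B_\nu^2},\qquad x_t(r)=\max\{m_t(r),0\},\qquad Q_t(r)=\sigma_t^2+\kappa_t^2r^2+2c_t(r),$$

where, writing $x=x_t(r)$,

$$c_t(r)=\begin{cases}\sigma_t\kappa_tr&\text{if }\sigma_tx\le b_t(\sigma_t+\kappa_tr),\\[2pt] b_t(x-b_t)+\sqrt{(\sigma_t^2-b_t^2)\big(\kappa_t^2r^2-(x-b_t)^2\big)}&\text{otherwise.}\end{cases}\tag{4}$$

At distance $r$ from $\theta^*$, the quantity $m_t(r)$ bounds the useful component of the gradient from below, and $Q_t(r)$ bounds its second moment from above. Starting from $r_0>0$, set

$$r_t^2=r_{t-1}^2\left(1-\frac{x_t(r_{t-1})^2}{Q_t(r_{t-1})}\right),\qquad\gamma_t^*=\frac{r_{t-1}\,x_t(r_{t-1})}{Q_t(r_{t-1})}.\tag{5}$$

A problem is *admissible* if $\delta_0\le r_0^2$ and it satisfies (2) and Assumptions 1-p to 3-p for $p=2$.

**Theorem 1.** *Fix $\mu,r_0,D_\nu,B_\nu$ and the sequences $(\nu_t),(\kappa_t),(\sigma_t)$.*

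*(a) On every admissible problem, SSG with learning rates $(\gamma_t^*)$ satisfies $\delta_t\le r_t^2$ for all $t$.*

*(b) Let $T\ge1$, $R\ge r_0$ and $\varepsilon>0$. Let $\theta_0=0$ and let $\Theta$ be the centered ball of radius $R$ in $\mathbb R^d$. If $d$ is large enough, then for every first-order method there is an admissible problem on which its output after $T$ batches satisfies*

$$\mathbb E\|\hat\theta_T-\theta^*\|^2\ge r_T^2-\varepsilon.$$

Thus $r_t^2$ is the dimension-free minimax risk, and a single sequence of learning rates attains it at all times.

**Corollary 1.** *The sequence (5) has the following properties.*

*(i) $r_t\to0$ if and only if $\sum_tx_t(r)^2/(\sigma_t+\kappa_t)^2=\infty$ for every $r>0$.*

*(ii) Under (3) with $\rho>0$,*

$$r_t\sim\frac1\mu\left(\frac{B_\nu}{n_t^{\nu}}+\frac{C_\sigma}{\sqrt{S_t}}\right).\tag{6}$$

*(iii) Assume (3) with $\rho=0$. If $D_\nu\nu_1\ge\mu$, then $r_t=r_0$ for all $t$. Otherwise*

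$$r_t^2\to\min\left\{r_0^2,\ \frac{B_\nu^2\nu_1^2}{\mu^2-D_\nu^2\nu_1^2}\right\},\qquad\text{and}\qquad t\,r_t^2\to\frac{\sigma_1^2}{(\mu-D_\nu\nu_1)^2}\ \text{ if }B_\nu=0.$$

**Sketch of proof.** In $L^2$, the worst case of one SSG step reduces to a triangle in the plane. Its sides represent the gradient at $\theta^*$, the gradient at the iterate, and their difference. The dependence assumption constrains two of its vertices, which produces the two cases in (4). For the lower bound, we build a stream that realizes this triangle along a hidden direction. The direction turns after each batch and stays uniformly distributed given what the method has seen.

**Related work.** The one-step bound behind (5) is at most the right side of recursion (20) of GWW, for every learning rate. Their noise term decays like $N_t^{-(a+2\rho\sigma)/(1+\rho)}$ with $a<1$, whereas (6) has the exponent for $a=1$. That exponent was known for almost surely bounded bias, with unspecified constants (Dereich and Müller-Gronbach, 2019). The exact risk and the optimality among all first-order methods are new here.

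Choosing gains by minimizing an error recursion goes back to Dvoretzky (1956). Hu, Seiler and Lessard (2017) optimize one-step upper bounds for gradients with relative and absolute errors, and find an error floor similar to the one in (iii). For unbiased gradients, Nguyen, Nguyen and van Dijk (2019) identify the best learning rates up to a factor 32 in the error. Bai and Zhou (2026) and Grimmer and Shen (2026) give exact worst-case analyses of learning-rate schedules, also for conditionally unbiased noise.

The closest lower bound is that of Guille-Escuret et al. (2022). They prove that deterministic gradient descent is exactly optimal under (2) and a linear growth bound on the gradient. Their factor $1-\mu^2/\kappa^2$ is the limit of (5) for $\nu_t=0$ and $\sigma_t\to0$. Our construction uses their idea of a shrinking sphere of possible minimizers, together with the standard device of a random orthonormal frame (Woodworth and Srebro, 2016).

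**Behavior for $D_\nu$.** With constant batches, GWW require $2D_\nu\nu_1<\mu$. By (iii), the true threshold is $D_\nu\nu_1<\mu$. Beyond it, no first-order method has a dimension-free guarantee better than that of its starting point. When $B_\nu=0$, put $\mu_t=(\mu-D_\nu\nu_t)_+$. Then (5) becomes

$$\frac1{r_t^2}=\frac1{r_{t-1}^2}+\frac{\mu_t^2}{\big(\sigma_t+r_{t-1}\sqrt{\kappa_t^2-\mu_t^2}\big)^2}.\tag{7}$$

**Behavior for $B_\nu$.** In (6), the bias level and the standard error add *before* squaring. The reason is that a predictable bias can align itself with the error caused by earlier noise. If $B_\nu>0$ and $(\sigma_t),(\kappa_t)$ are bounded, (i) reduces to $\liminf\nu_t=0$. Unbounded batch sizes are then necessary and sufficient for $r_t\to0$ when $\nu_t=n_t^{-\nu}$, however irregular they are.

### 3.2. Averaged Stochastic Streaming Gradients

Assume (3) with $\rho>0$, and take $\gamma_t=C_\gamma t^{-a}$ with $C_\gamma>0$ and $a\in(0,1)$. In the notation of GWW, $a=\alpha-\rho\beta$. For $k\ge q$ define

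$$\bar\theta_t^{(k)}=\frac1{W_t}\sum_{i=1}^ti^{k-1}\theta_{i-1},\qquad W_t=\sum_{i=1}^ti^{k-1},\qquad\bar\delta_t=\|\bar\theta_t^{(k)}-\theta^*\|_2^2.$$

The average of GWW is the case $k=1+\rho$. The next two assumptions are slightly weaker than their counterparts in GWW.

**Assumption 4.** There is a symmetric matrix $H$, with smallest eigenvalue $\lambda>0$, such that $\|\nabla L(\theta)-H(\theta-\theta^*)\|\le C_\nabla\|\theta-\theta^*\|^2$ on $\Theta$. Moreover,

$$n_t^{2\sigma}\,\mathbb E[\nabla l_t(\theta^*)\nabla l_t(\theta^*)^\top]\preceq\Sigma+\Sigma_t,$$

where $\Sigma,\Sigma_t\succeq0$ and $\operatorname{Tr}\Sigma_t\to0$.

**Assumption 5.** Either $\Theta=\mathbb R^d$, or $\theta^*$ is at distance $D_\Theta>0$ from the boundary of $\Theta$ and $\sup_t\sup_\Theta\|\nabla l_t\|\le G_\Theta$ almost surely.

Write $\Lambda=\operatorname{Tr}(H^{-2}\Sigma)$ and $\Lambda_t=\operatorname{Tr}(H^{-2}(\Sigma+\Sigma_t))$. Under dependence, the role of the Cramér-Rao bound $\Lambda/S_t$ is taken by

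$$\mathcal R_t=\inf_{0<\eta<\lambda^2}\left\{\frac{b_t^2}\eta+\frac{\operatorname{Tr}[(H^2-\eta I)^{-1}\Sigma]}{S_t}\right\}.\tag{8}$$

Since $H^{-2}\preceq(H^2-\eta I)^{-1}\preceq H^{-2}/(1-\eta/\lambda^2)$, we have

$$\frac{b_t^2}{\lambda^2}+\frac\Lambda{S_t}\le\mathcal R_t\le\left(\frac{b_t}\lambda+\sqrt{\frac\Lambda{S_t}}\right)^2,\tag{9}$$

with equality on the right when $H=\lambda I$. In the critical regime with $\Sigma\succ0$, the function

$$f(\eta)=\bar b^2/\eta+\operatorname{Tr}[(H^2-\eta I)^{-1}\Sigma]$$

is infinite at both ends of $(0,\lambda^2)$. It has a minimizer $\eta_*$ there, and $S_t\mathcal R_t\to f(\eta_*)$.

**Theorem 2.** *Suppose that (2), Assumptions 4 and 5, and Assumptions 1-p to 3-p for $p=2$ hold. Suppose the last three also hold for $p=4$, with their constants multiplied by a fixed factor, and that $\theta_0\in L^4$. Put*

$$z_t=b_t+\sigma_t\sqrt{\gamma_t},\qquad\mathcal E_t=z_t\,(t^{a-1}+t^{-1/2}+\nu_t+z_t)\log(1+t).$$

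*(a) For each $k\ge q$ there is a constant $C$, independent of $t$ and $d$, such that for all $t\ge1$,*

$$\bar\delta_t^{1/2}\le\frac1{W_t}\Big(\sum_{i=1}^ti^{2k-2}\Lambda_in_i^{-2\sigma}\Big)^{1/2}+\frac1{\lambda W_t}\sum_{i=1}^ti^{k-1}b_i+C\mathcal E_t.\tag{10}$$

*(b) Suppose also that $\Sigma\succ0$ and $a>\max\{1/2,\,1-2\rho\nu\}$.*

- *In the noise-dominated regime, $k=q$ gives $\limsup\bar\delta_t/\mathcal R_t\le1$.*
- *In the bias-dominated regime, $\limsup\bar\delta_t/\mathcal R_t\le k^2/(k-\rho\nu)^2$, which tends to $1$ as $k\to\infty$.*
- *In the critical regime, use an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_j$. Let the $j$-th coordinate of $\tilde\theta_t$ be that of $\bar\theta_t^{(k_j)}$, where $k_j=q\lambda_j^2/(\lambda_j^2-\eta_*)$. Then*
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{\|\tilde\theta_t-\theta^*\|_2^2}{t\,\mathcal R_t}\le1.$$
*If $H=\lambda I$, then also $\limsup\|\tilde\theta_t-\theta^*\|_2^2/\mathcal R_t\le1$.*

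The next result applies even to estimators that store all the losses and use them arbitrarily.

**Theorem 3.** *Assume (3) with $\rho>0$ and $\nu>\sigma$. Fix $d\ge1$, positive definite $H$ and $\Sigma$, and constants $B_\nu\ge0$, $C_\sigma^2>\operatorname{Tr}\Sigma$, $r_0>0$ and $\varepsilon>0$. Let $\Theta=\mathbb R^d$ and $L(\theta)=\frac12\langle\theta-\theta^*,H(\theta-\theta^*)\rangle$. For all large $T$ there is a family of streams, indexed by $\theta^*\in\mathbb R^d$, on which every estimator based on $\theta_0,l_1,\dots,l_T$ satisfies*

$$\sup_{\theta^*}\mathbb E\|\hat\theta_T-\theta^*\|^2\ge(1-\varepsilon)\mathcal R_T.$$

*These streams satisfy the hypotheses of Theorem 2 uniformly in $T$ and $\theta^*$, with $\mu=\lambda$, $D_\nu=0$, any $\kappa_t>\|H\|$, and $\delta_0\le r_0^2$. Their losses are convex quadratics with $\mathbb E\nabla l_t=\nabla L$.*

Taking $H=\mu I$ and $\operatorname{Tr}\Sigma\uparrow C_\sigma^2$ shows that, for $\nu>\sigma$, (6) is also optimal in every fixed dimension and among all estimators.

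**Sketch of proof.** We use the decomposition of Polyak and Juditsky (1992), separating the predictable part of the gradient error from its martingale part before taking norms. For the lower bound, the bias is proportional to the error of the best current estimate. This lowers the informative curvature from $H$ to $H-\eta H^{-1}$.

**Related work.** In our notation, the bound of GWW on $\bar\delta_t^{1/2}$ contains $z_t\sqrt{\nu_t}$. If $B_\nu>0$, it also contains $\sqrt{\sigma_t\nu_t}$ and $\sqrt{z_t\nu_t}$. In (10), the first becomes $z_t\nu_t$ and the other two are replaced by the mean bias level. Dereich and Müller-Gronbach (2019) obtain the rate $\sigma_t/\sqrt t$ for weighted averages when the bias is almost surely of at most that order, without the leading constant.

Expression (8) has the algebraic form of a worst-case quadratic risk over a Wasserstein ball (Kuhn et al., 2019). We are not aware of an earlier result identifying it as a limit for sequential estimation.

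**Attaining the Cramér-Rao bound.** Let $\sigma=1/2$ and $B_\nu>0$, so that $k=q$ is the usual average. Theorem 2 gives $\bar\delta_t\le(1+o(1))\Lambda/N_t$ whenever $\rho(2\nu-1)>1$. Otherwise, Theorem 3 and (9) show that no estimator has this guarantee. The case $\nu\le1/2$ is included, since decreasing $\nu$ enlarges the class of streams.

## 4. Examples

### 4.1. AR model

Consider estimating the mean $\theta^*$ of a stationary Gaussian AR(1) process with coefficient $\phi\in(0,1)$ and variance $\varsigma^2$, using the loss $\frac12(\theta-X)^2$. Summing the geometric conditional means and covariances over a batch gives

$$\mu=1,\quad D_\nu=0,\quad\nu=1,\quad B_\nu=\frac{\varsigma\phi}{1-\phi},\quad\sigma=\frac12,\quad C_\sigma^2=\Lambda=\varsigma^2\frac{1+\phi}{1-\phi}.$$

For $0<\rho<1$, the bound of GWW on $\bar\delta_t$ decays no faster than $N_t^{-3\rho/(2+2\rho)}$. Theorem 2 gives $N_t^{-2\rho/(1+\rho)}$ for the same average. For $\rho=1$, (6) gives

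$$N_tr_t^2\to\big(C_\sigma+B_\nu/\sqrt{2C_\rho}\big)^2,$$

and for $\rho>1$ the limit is $\Lambda$.

### 4.2. Faster bias decay

Take $\sigma=\rho=1/2$, $\nu=2$ and $B_\nu>0$. The bound of GWW on $\bar\delta_t$ is of order at least $N_t^{-5/6}$. For the same algorithm and every $a\in(1/2,1)$, Theorem 2 gives $(1+o(1))\Lambda/N_t$.

## 5. Conclusions

Under Assumptions 1-p to 3-p with $p=2$, SSG with the learning rates (5) is exactly minimax among first-order methods. For growing batches, averaging attains the finer bound (8), which reflects the Hessian and the noise covariance.

The results have three limitations. First, the rates (5) use the constants of the problem, and the critical averaging weights use $H$ and $\Sigma$. Second, in the critical regime with non-scalar $H$, we attain (8) only in logarithmic mean. Third, the lower bounds concern the class defined by the assumptions, which constrain one batch at a time. Decay of correlations across batches can remove the bias term, as Chandak et al. (2026) show for stationary additive noise.

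## 6. Proofs

We first treat general sequences and then insert the forms (3). Throughout, $e_t=\theta_t-\theta^*$.

### 6.1. Proofs for Section 3.1

In the first two lemmas we fix $t$ and drop it from $\sigma_t,\kappa_t,\nu_t,b_t,m_t,x_t,c_t,Q_t$. In the second case of (4), we have $x=m>0$ and

$$0\le\frac b\sigma<\frac{x-b}{\kappa r}<1,\tag{11}$$

so the square root is well defined. In both cases $0\le c\le\sigma\kappa r$, by the Cauchy-Schwarz inequality. Hence

$$x(r)^2<\sigma^2+\kappa^2r^2\le Q(r)\le(\sigma+\kappa r)^2.\tag{12}$$

**Lemma 1** (Extremal triangle).

*(i) The functions $x(r)$, $x(r)/(\sigma+\kappa r)$ and $c(r)$ are continuous and non-decreasing.*

*(ii) Let $r>0$ and $P=\big(x(r),\sqrt{Q(r)-x(r)^2}\big)\in\mathbb R^2$. There is $P^*\in\mathbb R^2$, with first coordinate in $[0,b]$, such that $\|P^*\|=\sigma$ and $\|P-P^*\|=\kappa r$.*

*(iii) Let $r>0$, and let $v,G,G^*$ belong to a real Hilbert space, with $\|v\|=1$. If*

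$$\|G^*\|\le\sigma,\quad\|G-G^*\|\le\kappa r,\quad\langle G^*,v\rangle\le b,\quad\langle G,v\rangle\ge m(r),$$

*then $\|G\|^2\le Q(r)$.*

*Proof.* (i) The ratio $m(r)/r$ is non-decreasing, which settles the first two functions. The first case of (4) therefore occupies an initial interval. At its endpoint $\sigma x=b(\sigma+\kappa r)$, and both formulas equal $\sigma\kappa r$. Beyond it, $x$ and $\kappa r-x$ are non-decreasing. So is

$$\kappa^2r^2-(x-b)^2=(\kappa r-x+b)(\kappa r+x-b),$$

and hence so is $c$.

(ii) Take $P^*=\sigma P/(\sigma+\kappa r)$ in the first case. In the second, take $P^*=(b,\sqrt{\sigma^2-b^2})$. Adding $\big(x-b,\sqrt{\kappa^2r^2-(x-b)^2}\big)$ to it gives a point of the upper half-plane with first coordinate $x$ and squared norm $Q$. That point is $P$.

(iii) It suffices to prove $\langle G^*,G-G^*\rangle\le c(r)$. In the first case this is the Cauchy-Schwarz inequality. In the second, write

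$$\langle G^*,v\rangle=\sigma\cos\varphi,\qquad\langle G-G^*,v\rangle=\kappa r\cos\varphi',\qquad\varphi,\varphi'\in[0,\pi].$$

The components orthogonal to $v$ have norms at most $\sigma\sin\varphi$ and $\kappa r\sin\varphi'$. Thus $\langle G^*,G-G^*\rangle\le\sigma\kappa r\cos(\varphi-\varphi')$. By the hypotheses and (11),

$$\varphi\ge\varphi_0:=\arccos\frac b\sigma>\varphi_0':=\arccos\frac{x-b}{\kappa r}\ge\varphi'.$$

The inner product is therefore at most $\sigma\kappa r\cos(\varphi_0-\varphi_0')=c(r)$. □

**Lemma 2** (Second-order moment). *For $\gamma\ge0$, the function*

$$F_t(r,\gamma)=r^2-2\gamma r\,m(r)+\gamma^2Q(r)$$

*is non-decreasing in $r$. On an admissible problem, $\delta_{t-1}\le r^2$ implies $\delta_t\le F_t(r,\gamma_t)$.*

*Proof.* Monotonicity follows from Lemma 1(i) and the identity

$$F_t(r,\gamma)=(1-\gamma\mu)^2r^2+2\gamma r\nu\sqrt{D_\nu^2r^2+B_\nu^2}+\gamma^2\big(\sigma^2+(\kappa^2-\mu^2)r^2+2c(r)\big).$$

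We may thus take $r=\|e_{t-1}\|_2$. If $r=0$, the claim follows from Assumption 3-p. Otherwise work in $L^2$, with $v=e_{t-1}/r$, $G=\nabla l_t(\theta_{t-1})$ and $G^*=\nabla l_t(\theta^*)$.

Since $v$ is $\mathcal F_{t-1}$-measurable, (2) and Assumption 1-p give $\mathbb E\langle G,v\rangle\ge m(r)$. Assumption 1-p at $\theta^*$ gives $\mathbb E\langle G^*,v\rangle\le b$. Assumptions 2-p and 3-p supply the other hypotheses of Lemma 1(iii). The projection is non-expansive, so

$$\delta_t\le\|rv-\gamma_tG\|_2^2\le F_t(r,\gamma_t).\qquad\square$$

*Proof of Theorem 1(a).* The minimum of $F_t(r,\cdot)$ over $[0,\infty)$ is attained at $rx_t(r)/Q_t(r)$ and equals

$$\Phi_t(r)^2:=r^2\big(1-x_t(r)^2/Q_t(r)\big).$$

Lemma 2 and induction give the claim. □

We will also use that $r_t=\Phi_t(r_{t-1})$ and that $\Phi_t$ is non-decreasing, since $\Phi_t^2$ is a minimum of non-decreasing functions.

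*Proof of Theorem 1(b).* We construct a random problem and bound the average risk of any method on it.

**Step 1: deterministic profiles.** Fix $\epsilon\in(0,1/3)$. Choose a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1-\epsilon,\infty)$, and satisfies $\chi'\le1/(1-2\epsilon)$.

Set $\varrho_0=r_0$. Given $\varrho_{t-1}>0$, put $s_t=(1-3\epsilon)\varrho_{t-1}$ and $\chi_t(u)=\chi(u/\varrho_{t-1})$. Then

$$0\le s_t\chi_t'\le1-\epsilon,\qquad s_t\chi_t(u)\le|u|.\tag{13}$$

Let $P_t,P_t^*$ be the points of Lemma 1(ii) at time $t$ and radius $s_t$. Define real functions $\beta_t,\psi_t$ by

$$(\beta_t(u),\psi_t(u))=(1-\chi_t(u))P_t^*+\chi_t(u)\big(P_t-(\mu s_t,0)\big).$$

Define $\Gamma_t>0$, $\varphi_t\in(0,\pi/2]$ and $\varrho_t$ by

$$P_t+\big(\mu(\varrho_{t-1}-s_t),0\big)=\Gamma_t(\cos\varphi_t,\sin\varphi_t),\qquad\varrho_t=\varrho_{t-1}\sin\varphi_t.$$

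None of these quantities depends on $d$. By continuity and induction, $\varrho_T\to r_T$ as $\epsilon\to0$.

**Step 2: the stream.** Let $d>T$, and let $(v_0,\zeta_1,\dots,\zeta_T)$ be a uniformly distributed orthonormal frame. Put $\theta^*=-r_0v_0$ and $L(\theta)=\frac\mu2\|\theta-\theta^*\|^2$. Define

$$w_t=\cos\varphi_t\,v_{t-1}+\sin\varphi_t\,\zeta_t,\qquad v_t=\sin\varphi_t\,v_{t-1}-\cos\varphi_t\,\zeta_t.$$

For $t\le T$, write $e=\theta-\theta^*$ and $u=\langle v_{t-1},e\rangle$, and set

$$l_t(\theta)=L(\theta)+\int_0^u\beta_t(y)\,dy+\psi_t(u)\langle\zeta_t,e\rangle.$$

Its gradient is

$$\nabla l_t(\theta)=\mu e+\beta_t(u)v_{t-1}+\psi_t(u)\zeta_t+\psi_t'(u)\langle\zeta_t,e\rangle v_{t-1}.\tag{14}$$

For $t>T$ take $l_t=L$.

**Step 3: admissibility.** Fix $v_0$ and let $\mathcal F_t$ be generated by $\zeta_1,\dots,\zeta_t$. Given $\mathcal F_{t-1}$, the vector $\zeta_t$ is uniform on the unit sphere of a $(d-t)$-dimensional subspace orthogonal to $v_{t-1}$. In particular, it is conditionally centered.

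At $\theta^*$ the gradient has norm $\|P_t^*\|=\sigma_t$. This gives Assumption 3-p.

The conditional bias is $\beta_t(u)v_{t-1}$. We have $\beta_t(u)\le b_t$ and, by (13),

$$-\beta_t(u)\le\chi_t(u)\,\nu_t\sqrt{D_\nu^2s_t^2+B_\nu^2}\le\nu_t\sqrt{D_\nu^2\|e\|^2+B_\nu^2}.$$

This gives Assumption 1-p.

For Assumption 2-p, the curve $u\mapsto(\mu u+\beta_t(u),\psi_t(u))$ has derivative

$$(1-s_t\chi_t')(\mu,0)+s_t\chi_t'\,\frac{P_t-P_t^*}{s_t}.$$

By (13), its norm is at most $\kappa_t':=\kappa_t-\epsilon(\kappa_t-\mu)\in(\mu,\kappa_t)$. The first three terms of (14) sum to

$$\mu(e-uv_{t-1})+(\mu u+\beta_t(u))v_{t-1}+\psi_t(u)\zeta_t.$$

The increments of these three summands between $\theta$ and $\theta'$ are orthogonal in conditional $L^2$. Their sum thus has conditional $L^2$ norm at most $\kappa_t'\|\theta-\theta'\|$.

The map $\theta\mapsto\psi_t'(u)e$ is Lipschitz on $\Theta$ with constant $K_t=\sup|\psi_t'|+2R\sup|\psi_t''|$. So the increment of the last term of (14) has conditional $L^2$ norm at most $K_t\|\theta-\theta'\|/\sqrt{d-T}$. For large $d$, we have $\kappa_t'+K_t/\sqrt{d-T}\le\kappa_t$ for all $t\le T$. The problem is then admissible for every $v_0$.

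**Step 4: what the method sees.** Now let $v_0$ be random again. The frame $(w_1,\dots,w_t,v_t)$ is orthonormal and its law is invariant under orthogonal maps. Hence, given $w_1,\dots,w_t$, the vector $v_t$ is uniform on the unit sphere of their orthogonal complement.

Put $o_t=\theta^*+\varrho_tv_t$. Since $o_0=0$ and $v_{t-1}=\cos\varphi_t\,w_t+\sin\varphi_t\,v_t$,

$$o_t=-\sum_{i\le t}\varrho_{i-1}\cos\varphi_i\,w_i.$$

At a query $\vartheta$ made at time $t$, we therefore have $u=\varrho_{t-1}+\langle v_{t-1},\vartheta\rangle$. If $\langle v_{t-1},\vartheta\rangle\ge-\epsilon\varrho_{t-1}$, then $\chi_t(u)=1$ and $\chi_t'(u)=0$, and (14) equals

$$\mu(\vartheta-o_{t-1})+\Gamma_tw_t.\tag{15}$$

We may assume that the output of the method lies in $\Theta$, since projecting it reduces the error. Run a copy of the method with the same seed, always answering by (15). Its query $\vartheta_t'$ depends only on the seed and $w_1,\dots,w_{t-1}$. Its output $\hat\theta_T'$ depends only on the seed and $w_1,\dots,w_T$. Since $v_T$ is conditionally centered,

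$$\mathbb E\|\hat\theta_T'-\theta^*\|^2=\mathbb E\|\hat\theta_T'-o_T\|^2+\varrho_T^2\ge\varrho_T^2.$$

The two runs coincide unless $\langle v_{t-1},\vartheta_t'\rangle<-\epsilon\varrho_{t-1}$ for some $t\le T$. By Chebyshev's inequality, this has probability at most $TR^2/(\epsilon^2\varrho_T^2(d-T))$. Squared errors are at most $4R^2$, so

$$\mathbb E\|\hat\theta_T-\theta^*\|^2\ge\varrho_T^2-\frac{4TR^4}{\epsilon^2\varrho_T^2(d-T)}.$$

The same bound holds conditionally on some value of $v_0$. Taking $\epsilon$ small and then $d$ large completes the proof. □

*Proof of Corollary 1.* Let $h_t(r)=x_t(r)^2/(\sigma_t+\kappa_tr)^2$, which is non-decreasing in $r$. By (12), every $r_t$ is positive and

$$h_t(r_{t-1})\le1-r_t^2/r_{t-1}^2\le2h_t(r_{t-1}).\tag{16}$$

(i) For fixed $r>0$, the stated series converges if and only if $\sum h_t(r)$ does. If $r_t\ge r>0$ for all $t$, the middle terms of (16) are summable, so $\sum h_t(r)<\infty$. If $r_t\to0$, they are not summable and are eventually at most $2h_t(r)$, for each $r>0$.

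(ii) Put $\tau_t=C_\sigma/\sqrt{S_t}$, $U_t=(b_t+\tau_t)/\mu$ and $y_t=r_t/U_t$. Then $t\tau_t^2/\sigma_t^2\to q$ and

$$U_{t-1}^2/U_t^2=1+(\bar q+o(1))/t,$$

where $\bar q=2\rho\nu$ in the bias-dominated regime and $\bar q=q$ otherwise. Since $\nu_t\to0$, for each fixed $y>0$ we have

$$m_t(yU_{t-1})=(y+o(1))(b_t+\tau_t)-b_t.\tag{17}$$

Write $y'=(1+y)/2$.

First let $y>1$. For large $t$, (17) is at least $y'\tau_t+(y'-1)b_t$. Outside the bias-dominated regime, $U_t=o(\sigma_t)$, so $\liminf t\,h_t(yU_{t-1})\ge y'^2q>\bar q$. In that regime, $tb_t^2/(\sigma_t+b_t)^2\to\infty$, so $t\,h_t(yU_{t-1})\to\infty$. By (16), there is $c>0$ such that, for large $t$,

$$y_{t-1}\ge y\quad\Longrightarrow\quad y_t\le(1-c/t)y_{t-1}.$$

Also $y_t\le(1+O(1/t))y_{t-1}$ always holds. Hence $\limsup y_t\le y$.

Now let $y<1$. For large $t$ and all $r\le yU_{t-1}$, (17) gives $x_t(r)\le(y'\tau_t-(1-y')b_t)_+$. Since $Q_t\ge\sigma_t^2$, the quantity $t\,x_t(r)^2/Q_t(r)$ is at most $y'^2q+o(1)$. It eventually vanishes in the bias-dominated regime. So there is $c>0$ such that, for large $t$,

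$$\frac{\Phi_t(r)}{U_t}\ge\Big(1+\frac ct\Big)\frac r{U_{t-1}}\qquad\text{for all }r\le yU_{t-1}.$$

Thus $y_t$ eventually reaches $y$, and monotonicity of $\Phi_t$ keeps it at or above $y$ afterwards. We conclude that $y_t\to1$.

(iii) If $D_\nu\nu_1\ge\mu$, then $x_t\equiv0$. Otherwise $x_t(r)=0$ exactly when $r\le r_c:=B_\nu\nu_1/\sqrt{\mu^2-D_\nu^2\nu_1^2}$. If $r_0\le r_c$, the sequence is constant. If $r_0>r_c$, monotonicity of $\Phi_t$ gives $r_t\ge r_c$. A limit above $r_c$ would force geometric decay by (16), so $r_t\to r_c$. The last assertion follows from (7) and Cesàro's lemma. □

### 6.2. Proofs for Section 3.2

Below, $C$ denotes constants depending only on those in the assumptions, the learning rate, $k$ and $\|e_0\|_4$. Write $g_t=\nabla l_t(\theta_{t-1})$. The first lemma is the standard fourth-moment argument of Moulines and Bach (2011) and GWW. We include it to cover our larger range of parameters.

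**Lemma 3** (Fourth-order moment). *Under the hypotheses of Theorem 2, $\|e_{t-1}\|_4+\gamma_t\|g_t\|_4\le Cz_t$ for all $t\ge1$.*

*Proof.* For all vectors $e,g$ and $\gamma\geq0$,

$$\|e-\gamma g\|^4\le\|e\|^4-4\gamma\|e\|^2\langle e,g\rangle+8\gamma^2\|e\|^2\|g\|^2+3\gamma^4\|g\|^4.$$

Let $y=\|e_{t-1}\|_4$, so that $\|g_t\|_4\le C(y+\sigma_t)$. Condition on $\mathcal F_{t-1}$ in the linear term, and use (2), Assumption 1-p and Hölder's inequality:

$$\|e_t\|_4^4\le(1-4\mu\gamma_t)y^4+C\gamma_ty^3(\nu_ty+b_t)+C\gamma_t^2y^2(y^2+\sigma_t^2)+C\gamma_t^4(y^4+\sigma_t^4).$$

Since $\nu_t,\gamma_t\to0$, Young's inequality gives, for large $t$,

$$\|e_t\|_4^4\le(1-\mu\gamma_t)\|e_{t-1}\|_4^4+C\gamma_tz_t^4.$$

As $z_{t-1}^4/z_t^4=1+O(1/t)=1+o(\gamma_t)$, induction yields $\|e_t\|_4\le Cz_t$. Both claims follow. □

Let $\xi_t=g_t-\mathbb E[g_t|\mathcal F_{t-1}]$, and define $\xi_t^*$ in the same way from $\nabla l_t(\theta^*)$. By Assumption 1-p with $p=2$, the conditional bias splits into two deterministic multiples of itself:

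$$\mathbb E[g_t|\mathcal F_{t-1}]-\nabla L(\theta_{t-1})=\beta_t+\beta_t',\qquad\|\beta_t\|_2\le b_t,\qquad\|\beta_t'\|_2\le D_\nu\nu_t\|e_{t-1}\|_2.$$

Set $M_t^{(k)}=W_t^{-1}\sum_{i\le t}i^{k-1}(\beta_i+\xi_i^*)$.

**Lemma 4** (Linearization). *For $k\ge q$, we have $\|\bar\theta_t^{(k)}-\theta^*+H^{-1}M_t^{(k)}\|_2\le C\mathcal E_t$.*

*Proof.* Let $\Omega_i=\theta_i-\theta_{i-1}+\gamma_ig_i$ be the projection correction. Then

$$He_{i-1}+\beta_i+\xi_i^*=\frac{e_{i-1}-e_i}{\gamma_i}+\Big[\frac{\Omega_i}{\gamma_i}-\big(\nabla L(\theta_{i-1})-He_{i-1}\big)-\beta_i'\Big]-(\xi_i-\xi_i^*).$$

Multiply by $i^{k-1}$ and sum over $i\le t$. We bound the three resulting sums in $L^2$.

By summation by parts and Lemma 3, the first is at most

$$C\Big(1+t^{k-1+a}z_t+\sum_{i\le t}i^{k-2+a}z_i\Big).$$

For the second, $\Omega_i=0$ if $\Theta=\mathbb R^d$. Otherwise $\|\Omega_i\|\le\gamma_iG_\Theta$, and $\Omega_i=0$ unless $\|e_{i-1}-\gamma_ig_i\|\ge D_\Theta$. Hence

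$$\|\Omega_i\|_2/\gamma_i\le G_\Theta D_\Theta^{-2}\|e_{i-1}-\gamma_ig_i\|_4^2\le Cz_i^2.$$

With Assumption 4, the second sum is at most $C\sum_{i\le t}i^{k-1}z_i(z_i+\nu_i)$.

The terms of the third sum are martingale differences, with $\|\xi_i-\xi_i^*\|_2\le\kappa_i\|e_{i-1}\|_2$. It is therefore at most $C(\sum_{i\le t}i^{2k-2}z_i^2)^{1/2}$.

All summands in these bounds are finite sums of powers of $i$. For each real $s$, we have $\sum_{i\le t}i^{s-1}\le C(1+t^s)\log(1+t)$. Dividing by $W_t\ge t^k/k$ and applying $H^{-1}$ gives the bound $C(\mathcal E_t+t^{-k}\log(1+t))$. The last term is absorbed because $t^{-k}\le t^{-q}\le C\sigma_t^2\gamma_t\le Cz_t^2$. □

*Proof of Theorem 2.* (a) The $\xi_i^*$ are martingale differences with $\|H^{-1}\xi_i^*\|_2^2\le\Lambda_in_i^{-2\sigma}$. Also $\|H^{-1}\beta_i\|_2\le b_i/\lambda$. Lemma 4 and Minkowski's inequality give (10).

(b) The factor $t^{a-1}+t^{-1/2}+\nu_t+z_t$ decays polynomially, so the terms of $\mathcal E_t$ containing $b_t$ are $o(b_t)$. The others are of order at most

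$$t^{-q/2}\,t^{(1-a)/2}\big(t^{a-1}+t^{-1/2}+t^{-\rho\nu}+t^{-a/2}\big)\log(1+t)=o(t^{-q/2}),$$

by the choice of $a$. Thus $\mathcal E_t=o(\mathcal R_t^{1/2})$, by (9).

In the noise-dominated regime with $k=q$, the first term of (10) is equivalent to $\sqrt{\Lambda/S_t}$ and the second is $o(t^{-q/2})$. In the bias-dominated regime, the first is $O(t^{-q/2})=o(b_t)$ and the second is equivalent to $kb_t/(\lambda(k-\rho\nu))$. Together with (9), this proves the first two claims.

In the critical regime, use a subscript $j$ for coordinates in the eigenbasis and put

$$\pi_j=\eta_*/\lambda_j^2\in(0,1),\qquad p_{j,t}=S_t\lambda_j^{-2}\,\mathbb E\big[(M_{t,j}^{(k_j)})^2\big].$$

Then $(1-\pi_j)k_j=q$. For $k=k_j$ we have $M_t=(1-\omega)M_{t-1}+\omega(\beta_t+\xi_t^*)$, where $\omega=t^{k_j-1}/W_t\sim k_j/t$. We use the conditional centering of $\xi_t^*$ and the inequality

$$\big((1-\omega)M+\omega\beta\big)^2\le\frac{(1-\omega)^2}{1-\pi_j\omega}M^2+\frac\omega{\pi_j}\beta^2.$$

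Since $S_t/S_{t-1}=1+(q+o(1))/t$ and $(2-\pi_j)k_j-q=k_j$, we obtain

$$p_{j,t}\le\Big(1-\frac{k_j+o(1)}t\Big)p_{j,t-1}+\frac{k_j}t\left(\frac{S_t\,\mathbb E\beta_{t,j}^2}{\eta_*}+\frac{\Sigma_{jj}}{\lambda_j^2-\eta_*}+o(1)\right).$$

Now $S_t\sum_j\mathbb E\beta_{t,j}^2\le S_tb_t^2\to\bar b^2$. So each sequence $(p_{j,t})_t$ is bounded, and

$$\sum_j\frac{p_{j,t}-p_{j,t-1}}{k_j}\le\frac1t\Big(f(\eta_*)+o(1)-\sum_jp_{j,t-1}\Big).\tag{18}$$

The left side telescopes to a bounded quantity. Hence

$$\sum_{t\le T}\frac1t\sum_jp_{j,t}\le(f(\eta_*)+o(1))\log T.$$

If $H=\lambda I$, all $k_j$ are equal and (18) gives $\limsup_t\sum_jp_{j,t}\le f(\eta_*)$. Finally, Lemma 4 applied to each $k_j$ shows that $S_t\|\tilde\theta_t-\theta^*\|_2^2=\sum_jp_{j,t}+o(1)$. Since $S_t\mathcal R_t\to f(\eta_*)$, the claims follow. □

*Proof of Theorem 3.* Let $\eta\in[0,\lambda^2)$ and $s_0>0$ be parameters to be chosen. Put $A=H-\eta H^{-1}$ and $s_i=n_i^{2\sigma}$ for $i\ge1$. Draw independent vectors

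$$X_i\sim\mathcal N\big(\theta^*,\,s_i^{-1}A^{-1}\Sigma A^{-1}\big),\qquad0\le i\le T,$$

and let them generate the filtration. Set $\theta_0=X_0$ and $o_t=(s_0+S_t)^{-1}\sum_{i=0}^ts_iX_i$, with $S_0=0$. For $t\le T$ define

$$l_t(\theta)=\tfrac12\langle\theta-o_{t-1},H(\theta-o_{t-1})\rangle+\langle A(o_{t-1}-X_t),\theta\rangle,$$

and take $l_t=L$ for $t>T$. For $t\le T$,

$$\nabla l_t(\theta)=\nabla L(\theta)-\eta H^{-1}(o_{t-1}-\theta^*)-A(X_t-\theta^*).$$

The last term is independent of the past and centered, with covariance $\Sigma/s_t$. The middle term is the conditional bias. It is centered Gaussian, with second moment $J(\eta)/(s_0+S_{t-1})$, where

$$J(\eta)=\eta^2\operatorname{Tr}[(H^2-\eta I)^{-2}\Sigma].$$

The function $J$ increases continuously from $0$ to $\infty$ on $[0,\lambda^2)$. Suppose that

$$J(\eta)\le b_t^2(s_0+S_{t-1})\qquad\text{for }1\le t\le T.\tag{19}$$

Then Assumption 1-p holds for $p=2$ with $D_\nu=0$, and Assumption 2-p is immediate. Assumption 4 holds with $\Sigma_t=n_t^{2\sigma}b_t^2I$, which tends to $0$ because $\nu>\sigma$.

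For Assumption 3-p, note that $J(\eta)/s_0\le\lambda^2\delta_0$, since $\|\eta H^{-1}\|\le\lambda$. Therefore

$$n_t^{2\sigma}\|\nabla l_t(\theta^*)\|_2^2\le\operatorname{Tr}\Sigma+n_t^{2\sigma}\min\{b_t^2,\lambda^2\delta_0\}.$$

This is at most $C_\sigma^2$ for all $t$ once $\delta_0$ is below a fixed threshold, which we take to be at most $r_0^2$. The versions for $p=4$ follow because centered Gaussian vectors satisfy $\|\cdot\|_4\le3^{1/4}\|\cdot\|_2$.

The data $\theta_0,l_1,\dots,l_T$ are functions of $X_0,\dots,X_T$ that do not involve $\theta^*$. In this Gaussian location model, the Bayes risk under the prior $\mathcal N(0,\tau I)$ tends, as $\tau\to\infty$, to

$$\frac{\operatorname{Tr}(A^{-2}\Sigma)}{s_0+S_T}=\frac{J(\eta)/\eta+\operatorname{Tr}[(H^2-\eta I)^{-1}\Sigma]}{s_0+S_T},\tag{20}$$

where $J(\eta)/\eta$ is read as $0$ at $\eta=0$. So (20) bounds the maximal risk of every estimator from below. It remains to choose $\eta$ and $s_0$.

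*Noise-dominated regime.* Take $\eta=0$, and fix $s_0$ large enough that $\delta_0$ is below the threshold. Then (19) is trivial, and (20) is equivalent to $\Lambda/S_T\sim\mathcal R_T$.

*Critical regime.* The equation $f'(\eta_*)=0$ reads $J(\eta_*)=\bar b^2$. Choose $\eta<\eta_*$ so close to $\eta_*$ that the numerator in (20) exceeds $(1-\varepsilon/2)f(\eta_*)$. Since $b_t^2S_{t-1}\to\bar b^2>J(\eta)$, a large fixed $s_0$ makes (19) hold for all $t$ and makes $\delta_0$ small enough. The claim follows from $S_T\mathcal R_T\to f(\eta_*)$.

*Bias-dominated regime.* Take $s_0=S_T/\varepsilon$, and choose $\eta$ with $J(\eta)=b_T^2s_0$. Then (19) holds because $(b_t)$ decreases. As $T\to\infty$, we have $J(\eta)\to\infty$, so $\eta\to\lambda^2$ and

$$\delta_0=\operatorname{Tr}(A^{-2}\Sigma)/s_0\le\|H\|^2b_T^2/\eta^2\to0.$$

Finally, (20) is at least $b_T^2/(\lambda^2(1+\varepsilon))$, while $\mathcal R_T\sim b_T^2/\lambda^2$ by (9). Since $1/(1+\varepsilon)>1-\varepsilon$, the claim holds for large $T$. □
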